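# Half the Order: Optimal Identifying Supports for Random and Type-Symmetric Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Random routing is the simplest baseline for a team router, yet it gives positive probability to every team. We ask how many teams must be executed to identify its value exactly in the $d$-additive model of COVER. With $n$ workers and teams of size $k\le n/2$, recovering the table takes $\binom nd$ executions. For fixed even $d$, we show that the baseline takes $(1+o(1))\binom nd/\binom kd$ when $k\ll\sqrt n$ and $(1+o(1))\binom n{d/2}$ when $k\gg\sqrt n$. Equivalently, real-weighted block designs asymptotically attain the covering bound and the Ray-Chaudhuri–Wilson bound. A corresponding law holds for odd $d$ when $k\log k=o(n)$. For even $d$, routers that distinguish only $r$ worker types take $\Theta((r+n/k)^d+n^{d/2})$ executions, so up to $\sqrt n$ types cost only a constant factor. Our first construction amplifies noise severely. A second identifies the baseline with bounded noise amplification, using a support within a factor $O(k^\eta)$ of optimal for any fixed $\eta>0$.

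## 1 The problem: what must we execute to beat random routing?

Suppose a router picks $k$ of $n$ workers, and we want to know how much better its team is than a random one. The router's side of the comparison costs one execution. The other side is an average over all $\binom nk$ teams.

COVER (Anonymous, 2026) gives a span criterion for such comparisons and closed forms for deterministic routers. It also exhibits stochastic policies that disagree on 220 teams but are compared exactly with eight. It does not determine the support needed by the stochastic policies one would ordinarily write down. Their disagreement support is the whole table, and the general structural bound is full table recovery.

These policies often have symmetry that the table lacks. In COVER, a router sees public worker cards, while values depend on private evidence. A permutation-invariant router must therefore treat workers with identical cards alike, however differently they perform. Random routing is the extreme case of a single card. This leads to our question:

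*How many executions does symmetry of the policy save when the table has no symmetry at all?*

We give three answers: an asymptotically exact law for random routing, a law for any partition into worker types, and a nearly optimal design that is stable under noise.

## 2 Related work and novelty boundary

A certificate for random routing is a block design of strength $d$ with real, possibly negative, weights. Signed designs go back to Graver & Jurkat (1973) and Wilson (1973). Our lower bound for them is classical: it combines the covering count with the argument of Ray-Chaudhuri & Wilson (1975). For fixed $k$, the matching upper bound follows quickly from Rödl (1985). We claim neither as new.

For growing $k$, finite geometries give small designs at special parameters. Kuperberg et al. (2017) give unweighted designs with $n^{O(d)}$ blocks for every $k$. With real weights and arbitrary $(n,k)$, the best general bound we know is the dimension bound $\binom nd$. Exact equality in the Ray-Chaudhuri–Wilson bound is rare: for each even $d\ge10$, only finitely many nontrivial unweighted designs attain it (Bannai, 1977).

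The exponent $\lfloor d/2\rfloor$ is known on other domains. Examples are unbiased bits (Alon et al., 1986), partite decompositions of complete hypergraphs (Alon, 1986), and power-sum decompositions of elementary symmetric polynomials (Lee, 2016). The closest work is Dillon (2025), who constructs signed spherical designs of optimal order from small symmetry orbits. We share the small-orbit idea with Lee and Dillon. Neither has to keep every point Boolean with exactly $k$ ones, and that constraint creates the transition at $k\asymp\sqrt n$.

Our contribution is the matching upper bounds for growing $k$, including leading constants, together with the type law and the stable certificate. The stable certificate uses the sphere construction of Behrend (1946) and an extrapolation idea from Becker et al. (2023). The generic lower bound in Corollary 1 is an elementary analogue of Karloff & Mansour (1997).

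## 3 The support laws

Fix the task and the downstream stack. A *team* is a $k$-subset of $[n]$, with $1\le d\le k\le n/2$. A *table* $f$ is the restriction to teams of a polynomial of degree at most $d$ in the membership indicators $x_i$. Write

$$t=\lfloor d/2\rfloor,\qquad q=n/k.$$

The order $d$ is fixed, and implied constants may depend on it.

A set $O$ of teams *identifies* a policy $\pi$ if every table vanishing on $O$ has $\mathbb E_\pi f=0$. Equivalently, there is a *certificate* $\lambda$ with

$$\mathbb E_\pi f=\sum_{S\in O}\lambda_Sf(S)\quad\text{for every table }f. \tag{1}$$

Identifying a policy's value and identifying its contrast with a deterministic router differ by at most one execution, namely that router's team.

### 3.1 Identifying the random baseline

Let $\sigma_d(n,k)$ be the smallest size of a support identifying the uniform policy. For example, take $n=7$, $k=3$ and $d=2$. The seven lines of the Fano plane contain every pair once, so their average value is the baseline. Table recovery would take 21 teams. The following law needs no such geometry. Define

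$$\boxed{B=\max\left\{\frac{\binom nd}{\binom kd},\ \ q^{\,d-2t}\binom{n-d+2t}{t}\right\}}\ \asymp\ q^d+q^{d-2t}n^t. \tag{2}$$

**Theorem 1 (Random-baseline phase law).**

(a) Always $B\le\sigma_d(n,k)=O(B\log n)$.

(b) If $d$ is even or $k\log k\le n$, then $\sigma_d(n,k)=\Theta(B)$.

(c) Let $n\to\infty$ with $k/\sqrt n\to0$ or $k/\sqrt n\to\infty$. If $d$ is odd, assume also that $k\log k=o(n)$ or $k=n/2$. Then

$$\sigma_d(n,k)=(1+o(1))B.$$

For small teams, the cost is that of seeing every interaction once. For large teams and even $d$, it is that of recovering a table of half the order. With pair interactions and $k=\lfloor n/3\rfloor$, for instance, the table has about $n^2/2$ free parameters, and the baseline needs $(1+o(1))n$ executions.

### 3.2 Worker types and softmax routers

Let $\mathcal C$ partition the workers into $r$ nonempty types of arbitrary sizes. A policy is *type-symmetric* if permuting workers within types leaves it unchanged. Let $\sigma_d(\mathcal C,k)$ be the smallest size of one support identifying all such policies. Put $\Lambda(u)=u^d+u^{d-2t}n^t$.

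**Theorem 2 (Type law).** There are constants $c,C>0$, depending only on $d$, such that

$$c\,\Lambda(r+q)\le\sigma_d(\mathcal C,k)\le C\,\Lambda(r+q+\log k). \tag{3}$$

For even $d$, this gives

$$\sigma_d(\mathcal C,k)=\Theta\big((r+n/k)^d+n^{d/2}\big),$$

and $\sigma_d(\mathcal C,k)=(1+o(1))\binom n{d/2}$ whenever $r+n/k=o(\sqrt n)$.

Thus, for even $d$ and large teams, identifying every router on $o(\sqrt n)$ given types costs asymptotically the same as identifying random routing alone.

A *softmax router* with scores $a\in\mathbb R^n$ chooses $S$ with probability proportional to $\exp(\sum_{i\in S}a_i)$. Its evaluation cost depends sharply on the precision of its scores.

**Corollary 1 (Rounding scores before freezing).** For almost every score vector, identifying the softmax router takes exactly $\binom nd$ teams. However, fix an even $d$ and $A,\epsilon>0$. Every softmax router with scores in $[0,A]$ can be rounded to one that is within total variation $\epsilon$ and is identified by $O_{A,\epsilon}(B)$ teams.

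### 3.3 Stability

COVER measures noise amplification by the certificate norm $\|\lambda\|_1$. The construction behind Theorem 2 is poor in this respect (Section 4). A slightly larger support removes the problem for the baseline.

**Theorem 3 (Stable certificate).** For every $d$ and $\eta>0$, there is a constant $C$ such that, for all $d\le k\le n/2$, the uniform policy has a certificate with

$$|O|\le C\,k^\eta B\qquad\text{and}\qquad\|\lambda\|_1\le C.$$

If every executed value is measured to within $\delta$, the baseline is therefore known to within $C\delta$, however many workers there are.

## 4 Two boundaries

**Odd orders have an arithmetic obstruction.** Take $d=1$ and a minimum support of $m$ teams. Its indicator vectors are independent, and $\sum_S\mu_S\mathbf 1_S=\mathbf 1$ for some $\mu$. Summing coordinates gives $\sum_S\mu_S=n/k$. By Cramer's rule and Hadamard's inequality, the $\mu_S$ have a common denominator at most $m^{m/2}$. Hence

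$$m^{m/2}\ge k/\gcd(n,k).$$

For $n=2k+1$, this forces $m=\Omega(\log n/\log\log n)$ although $B\le3$. So Theorem 1(b) cannot hold without some restriction.

**Small orbits amplify noise.** Take $d\ge2$, $r=1$, $k$ large, and the support of Appendix A.3. In the notation used there, let

$$\varphi=\frac1k\sum_{a=1}^R\frac{y_a(n_a-y_a)}{n_a}\ge0.$$

Every executed team has $\varphi\le t/k$. The uniform mean of $\varphi$ is $(n-k)(n-d-R)/(n(n-1))\ge1/4$. Applying (1) to $\varphi^t$ gives $\|\lambda\|_1\ge(k/(4t))^t$. Theorem 3 therefore needs different teams, and reweighting cannot suffice.

## 5 Scope and conclusion

Symmetry of the policy alone can halve the exponent of exact evaluation. For even $d$, we have determined the order of the support for every team size and every partition into types.

Three gaps remain. The leading constant is undetermined when $k\asymp\sqrt n$. For odd $d$, a factor of at most $\log k$ separates the bounds in (3) when $r+n/k<\log k$. Bounded conditioning is proved only for the uniform policy.

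All results assume the $d$-additive model and allow negative weights. The constants are not tuned for small worker pools. When an approximate answer with a failure probability is acceptable, sampling teams from the policy remains an alternative.

## A Formal support details

Write $x_T=\prod_{i\in T}x_i$ and $(y)_j=y(y-1)\cdots(y-j+1)$. We use two published results.

- **Gottlieb (1966).** If $j\le k\le n-j$, the monomials $x_T$ with $|T|=j$ form a basis for the functions of degree at most $j$ on the $k$-subsets of $[n]$.
- **Rödl (1985).** For fixed $K\ge d$, an $m$-set has a family of $K$-subsets that covers no $d$-subset twice and leaves $o(m^d)$ of them uncovered.

### A.1 Lower bounds

**Random routing.** Let $O$ identify the uniform policy. Fix $j\in\{0,t\}$ and a set $T$ of size $d-2j$. Let $h$ be a combination of degree-$j$ monomials outside $T$ that vanishes on the members of $O$ containing $T$. Then $x_Th^2$ vanishes on $O$, so its uniform mean is zero. Thus $h$ vanishes on every team containing $T$, and its coefficients vanish by Gottlieb's theorem.

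It follows that at least $\binom{n-|T|}{j}$ members of $O$ contain $T$. Each team contains $\binom k{|T|}$ such sets, so double counting gives $|O|\ge B$.

**Types.** Let $O$ identify every type-symmetric policy. A table vanishing on $O$ then has mean zero on every orbit of teams under within-type permutations.

Consider the $\binom rd$ products of $d$ distinct type counts. They are sums of disjoint families of degree-$d$ monomials, so they are independent. They are also constant on orbits, so no nonzero combination of them vanishes on $O$. Hence $|O|\ge\binom rd$.

Now let $d=2t+1$. Choose $P\ge(n-r)/2$ disjoint pairs of same-type workers. For a set $J$ of $t$ pairs, put $\psi_J=\prod_{(i,i')\in J}(x_i-x_{i'})$. Let $\ell_J$ be a linear combination of the counts of types that meet no pair in $J$. There are at least $r-t$ such types.

Suppose $\sum_J\psi_J\ell_J$ vanishes on $O$. Multiply by $\psi_I$ and average over an orbit. Terms with $J\ne I$ cancel under the swap of a pair in $I\triangle J$. Therefore $\ell_I$ vanishes on every team containing exactly one member of each pair in $I$. The other $k-t$ members are arbitrary among $n-2t$ workers, and $0<k-t<n-2t$, so $\ell_I=0$. Hence

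$$|O|\ge(r-t)\binom Pt.$$

For large $n$, this is $\Omega(rn^t)$ when $2t<r\le n/2$. The bound $B$ covers smaller $r$, and $\binom rd$ covers larger $r$. Together these prove the lower bound in (3). □

### A.2 Cells that can complete a team exactly

Fix an integer $K\ge16d$. Assume that $k\ge K$ and that some type has at least $d$ workers. Set aside $d$ workers of that type as a *slack set* $Y$. Put $s=\lfloor k/K\rfloor$.

We cut the other workers into *cells* $1,\dots,R$, of sizes $n_a$, and distribute the cells among $8d$ initially empty *purses*. Process one type at a time. If the lightest purse holds $P$ workers, cut a cell of size

$$\min\{P+1,\ s,\ \text{number of workers left in the type}\}$$

and add it to that purse. This rule has three consequences.

1. Each cell has size at most one plus the earlier total of any purse. By induction, the subset sums of any initial segment of a purse include every integer from zero to its total. The same holds for unions of such segments from different purses.
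2. Purse totals always differ by at most $s$.
3. A cut of size $P+1$ doubles $P+1$ for its purse. Hence
$$R\le r+n/s+8d\lceil\log_2s\rceil. \tag{4}$$

The *core* is the shortest initial run of cells whose total $N$ is at least $2k-d$. For $r=1$, it has $O_K(\log k)$ cells. Each purse has core total at least $N/(8d)-s\ge s$. After any $2d$ purses are discarded, the remaining core total is at least $3N/4-2ds\ge k$. The remaining core cells therefore supply a *filler* of any prescribed size from $0$ to $k$.

Let $\alpha\in\mathbb Z_{\ge0}^R$ satisfy $2\alpha_a\le n_a$ and $|\alpha|=j\le t$. Put $w_a=n_a-2\alpha_a$, and call cell $a$ *live* if $w_a\ge1$. An *$\alpha$-point* is a Boolean vector $z$ on the live cells. It specifies the cell counts

$$y_a=\alpha_a+w_az_a,$$

with $y_a=\alpha_a$ on the other cells. It is *admissible* if the slack count $y_0=k-\sum_ay_a$ lies in $[0,d-2j]$. To *execute* the point is to execute all teams with these counts. Their number is

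$$\binom d{y_0}\prod_a\binom{n_a}{\alpha_a}\le d^{\,d-2j}\prod_a\binom{n_a}{\alpha_a}. \tag{5}$$

**Lemma 1 (Interpolation at exact team size).** Let $\mathcal T$ be a family of sets of at most $d-2j$ live cells. There are $|\mathcal T|$ admissible $\alpha$-points whose values determine every polynomial in $\operatorname{span}\{z_T:T\in\mathcal T\}$. Each of these points is supported on the union of the core and one $T\in\mathcal T$.

*Proof.* Fix $T\in\mathcal T$. Discard the at most $d$ purses meeting $T\cup\operatorname{supp}\alpha$. Assign a different remaining purse to each $a\in T$. From it, choose a set $U_a$ of core cells earlier than $a$, with total size $w_a-1$. If $a$ is in the core, this is possible by property 1. Otherwise it is possible because the purse's core total is at least $s$. From the unused purses, choose a filler of size $k-j-\sum_{a\in T}w_a\ge k-ds\ge0$.

For $u\in\{0,1\}^T$, set $z_a=u_a$ on $T$, $z_b=1-u_a$ on $U_a$, $z=1$ on the filler, and $z=0$ elsewhere. The slack count is $|T|-\sum_au_a$, so these points are admissible. Call them the *$T$-cube*.

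Let $G\ne0$ lie in the stated span. Among its monomials of highest degree, choose $z_T$ with the smallest index sum, and substitute the $T$-cube into $G$. A monomial contributes to $\prod_{a\in T}u_a$ only if it takes exactly one cell from each $\{a\}\cup U_a$. Every such monomial other than $z_T$ has a smaller index sum, so it is absent from $G$.

The substituted polynomial thus has degree $|T|$ and a nonzero coefficient on $\prod_au_a$. Its full mixed difference on the cube equals that coefficient, so $G$ is nonzero somewhere on the cube. Evaluations on the cubes therefore span the dual space, and we select a basis from them. □

### A.3 The upper bound in Theorem 2

Take $K=16d$. If $k<K$ or every type has fewer than $d$ workers, then $r+q=\Omega(n)$ and full table recovery suffices. Otherwise use the cells above.

Let $F(y)$ be the mean of $f$ over teams with counts $y$. The cells and $Y$ refine the types, so $\mathbb E_\pi f=\mathbb E_\pi F$ for every type-symmetric $\pi$.

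A monomial with $m_a$ workers in part $a$ has mean $\prod_{a=0}^R(y_a)_{m_a}/(n_a)_{m_a}$, where part $0$ is $Y$. After substituting $y_0=k-\sum_{a\ge1}y_a$, we see that $F$ is a polynomial of degree at most $d$ in $y_1,\dots,y_R$.

In coordinate $a$, use the Newton basis

$$N_{2i}(y)=(y)_i(n_a-y)_i,\qquad N_{2i+1}(y)=(y-i)N_{2i}(y).$$

The polynomial $N_\ell$ has degree $\ell$. If $\ell>n_a$, it vanishes on $\{0,\dots,n_a\}$ and can be dropped. Grouping the remaining terms gives, on all feasible counts,

$$F=\sum_{|\alpha|\le t}Q_\alpha G_\alpha,\qquad Q_\alpha=\prod_a(y_a)_{\alpha_a}(n_a-y_a)_{\alpha_a}. \tag{6}$$

Here $G_\alpha$ is multilinear of degree at most $d-2|\alpha|$ in the live variables $z_a=(y_a-\alpha_a)/w_a$.

This expansion is triangular. At an $\alpha$-point, $Q_\alpha\ne0$, while $Q_\beta=0$ unless $\beta\le\alpha$ coordinatewise.

For every $\alpha$, execute the points from Lemma 1, with $\mathcal T$ containing all permitted sets. Suppose $f$ vanishes on the executed teams. If $\alpha$ were minimal with $G_\alpha\ne0$, triangularity would make $G_\alpha$ vanish at its interpolation points, a contradiction. So $F=0$, and every type-symmetric policy is identified.

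Vandermonde's identity gives $\sum_{|\alpha|=j}\prod_a\binom{n_a}{\alpha_a}\le\binom nj$. Together with (5), this yields

$$\sigma_d(\mathcal C,k)\le\sum_{j=0}^t\binom nj\big(d(R+1)\big)^{d-2j}. \tag{7}$$

By (4), $R=O(r+q+\log k)$. The sequence $n^jR^{d-2j}$ is geometric, so (7) is $O(\Lambda(R))$. This proves (3).

For even $d$, the logarithm is absorbed because $\log^dk=O(n^t)$. If also $r+q=o(\sqrt n)$, the last term of (7) is $\binom nt$ and the others are $o(n^t)$. This matches Appendix A.1. □

### A.4 Proof of Theorem 1

Parts (a) and (b) follow from Appendix A.1 and Theorem 2 with $r=1$. So does part (c) for even $d$ and $k\gg\sqrt n$. Passing to subsequences leaves four cases. In each, we assume $f$ vanishes on the executed teams and show that its uniform mean is zero.

**Fixed $k$.** Write $f=\sum_{|T|=d}\theta_Tx_T$ and execute a Rödl packing of teams. For each uncovered $T$, execute all teams inside one $(k+d)$-set containing $T$. Gottlieb's theorem gives $\theta_T=0$ for these sets, and the packing then gives $\sum_T\theta_T=0$. The cost is at most $\binom nd/\binom kd+o(n^d)$.

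**$k\to\infty$ and $k=o(\sqrt n)$.** Fix a large $K$. By (4), $R\le(K+o(1))q$. Let $H$ be the part of $G_0$ whose monomials consist of $d$ non-core cells. Run the construction of A.3, omitting these monomials from $\mathcal T$ when $\alpha=0$. Since $n=o(q^2)$, the cost is

$$O_K\Big(R^{d-1}\log k+\sum_{j=1}^tn^jR^{d-2j}\Big)=o(q^d).$$

Every executed team meets at most $d-1$ non-core cells. For $\alpha\ne0$, this holds because $|T\cup\operatorname{supp}\alpha|\le d-|\alpha|$. Hence $H$ vanishes at all executed points, and the triangular argument applied to $F-H$ gives $F=H$.

Each monomial $\prod_{a\in T}(y_a/n_a)$ of $H$ has uniform mean $(k)_d/(n)_d$. It remains to determine the sum of the coefficients of $H$.

Take a Rödl packing of $K$-sets of non-core cells. For each block, and for each uncovered $d$-set, execute the union of its cells with a core filler that brings the size to $k$. The values of these teams add up to the required sum. The total cost is at most

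$$\binom Rd\Big/\binom Kd+o(q^d)\le\Big(\frac{K^d}{(K)_d}+o(1)\Big)q^d.$$

Since $B\ge q^d$, letting $K\to\infty$ proves the claim.

**Odd $d$, with $k\gg\sqrt n$ and $k\log k=o(n)$.** Fix a large $K$. Again $R\le(K+o(1))q$. Run A.3 for $|\alpha|<t$. This costs $o(qn^t)$ and forces those $G_\alpha$ to vanish.

For $|\alpha|=t$, the polynomial $G_\alpha$ is affine. By Lemma 1, $O_K(\log k)$ points force its constant term, and its coefficients on the core and on $\operatorname{supp}\alpha$, to vanish. The other variables are zero at those points.

Divide the other cells into groups of $K-1$, with at most one smaller group. For large $k$, each group has at most $k-s\le k-t$ workers. A filler from purses avoiding $\operatorname{supp}\alpha$ completes it to an $\alpha$-point with $y_0=0$. Executing these points forces the remaining coefficients of $G_\alpha$ to sum to zero.

By exchangeability, $\mathbb E[Q_\alpha\,y_a/n_a]$ is the same for all $a\notin\operatorname{supp}\alpha$. So $\mathbb E[Q_\alpha G_\alpha]=0$. The total cost is at most

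$$\binom nt\Big(\frac R{K-1}+O_K(\log k)\Big)+o(qn^t)\le\Big(\frac K{K-1}+o(1)\Big)q\binom nt.$$

Let $K\to\infty$.

**Odd $d$ and $k=n/2$.** The table $f(S)+f([n]\setminus S)$ has degree at most $d-1$ and twice the mean of $f$. A support for order $d-1$, together with its complements, therefore suffices. For $d=1$, start from any single team. The cost is $(2+o(1))\binom nt$. □

## B Formal stability details

The *weight* of a linear combination is the sum of the absolute values of its coefficients. Constants in this appendix may also depend on $\epsilon>0$. We first work with sets of arbitrary size and then convert them to teams.

### B.1 Decompositions of bounded weight

Let $e_m(A)=\sum_{T\subseteq A,\,|T|=m}x_T$. A *box of order $m$* is a product $e_1(X_1)\cdots e_1(X_m)$ with disjoint parts $X_i$.

**Lemma 2 (Box decomposition).** If $|A|\le s$ and $m\le d$, then $e_m(A)$ is a combination, of weight $O(1)$, of $O(s^{\lfloor m/2\rfloor+\epsilon})$ boxes of order $m$ inside $A$.

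*Proof.* The cases $m\le1$ are immediate. Fix large integers $h$ and $D$, and put $b=\lceil s^{1/h}\rceil$. Label the workers by distinct words in $[b]^h$.

An ordered $m$-tuple of workers determines partitions $P_0,\dots,P_h$ of its positions. Two positions share a block of $P_\ell$ when their first $\ell$ letters agree. The workers are distinct exactly when $P_h$ consists of singletons. There are $O(1)$ such chains, and $m!\,e_m(A)$ is the sum of their contributions.

A tuple has a given chain exactly when two conditions hold at every level $\ell$:

- **Agreement.** The $\ell$th letters agree within each block of $P_\ell$.
- **Separation.** Whenever a block of $P_{\ell-1}$ splits, its sub-blocks have different $\ell$th letters.

For agreement, use Behrend's construction. Some sphere contains at least $D^\nu/(\nu D^2)$ points of $\{0,\dots,D-1\}^\nu$. Take the least $\nu$ for which this is at least $b$, and identify the letters with points of that sphere. Put $p=mD$. For $2\le g\le m$,

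$$v_1+\dots+v_{g-1}-(g-1)v_g\equiv0\pmod p\iff v_1=\dots=v_g.$$

Indeed, the coordinates on the left have absolute value below $p$, so the congruence is an equality, and strict convexity applies. Each agreement indicator is thus an average of $p^\nu$ characters, each of which factors over positions. For large $D$, we have $p^\nu=O(b^{1+\epsilon/m})$. Each level has at most $\lfloor m/2\rfloor$ nonsingleton blocks.

For separation, consider a split into $u$ sub-blocks, and color the letters uniformly with $u$ colors. Given agreement, the separation indicator is $u^u$ times the probability that, for each $i$, all level-$\ell$ letters in sub-block $i$ receive color $i$. This probability depends only on marginals of order at most $u$. By Carathéodory's theorem, a distribution on $O(b^m)$ colorings suffices. A chain has at most $m-1$ splits.

Multiplying out, the indicator of a chain is a bounded multiple of a convex combination of

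$$O\big(b^{m^2}p^{\nu h\lfloor m/2\rfloor}\big)=O\big(s^{m^2/h+\lfloor m/2\rfloor+\epsilon/2}\big)$$

products $\phi_1(i_1)\cdots\phi_m(i_m)$. Each $\phi_j$ takes values that are zero or $p$th roots of unity. Their supports are disjoint, because any two positions require different colors at some split.

Split each $\phi_j$ into its at most $p$ nonzero level sets and take real parts. This produces boxes at a constant cost in number and weight. Choosing $h\ge2m^2/\epsilon$ completes the proof. □

For a multilinear polynomial $g$ and disjoint sets $A_1,\dots,A_c$, the *pattern sum* with multiplicities $(m_a)$ is the sum of the coefficients of all $T\subseteq\bigcup_aA_a$ with $|T\cap A_a|=m_a$.

**Lemma 3 (Recovering pattern sums).** Let $\deg g\le d$, $|A_a|\le s$, $m_a\ge1$ and $\sum_am_a\le d$. The pattern sum is a combination, of weight $O(1)$, of

$$O\big(s^{\min\{t,\,d-c\}+\epsilon}\big)$$

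values $g(Z)$ with $Z\subseteq\bigcup_aA_a$. The combination does not depend on $g$.

*Proof.* Restrict $g$ to subsets of $A=\bigcup_aA_a$. Say that a linear functional has *cost* $\gamma$ if, for every $\epsilon>0$, it is a combination of $O(s^{\gamma+\epsilon})$ such values with weight $O(1)$.

A *box sum* is a pattern sum with all multiplicities one. Applying Lemma 2 to each part writes any pattern sum as a bounded-weight combination of $O(s^{\sum_a\lfloor m_a/2\rfloor+\epsilon})$ box sums of order $\sum_am_a$. This holds for coefficients in either the $0/1$ variables or the $\pm1$ variables $1-2x_i$. We use both.

*In the $0/1$ variables, a box sum of order $j$ has cost $d-j$.* Use downward induction on $j$. For parts $X_1,\dots,X_j$, the difference

$$\sum_{J\subseteq[j]}(-1)^{j-|J|}g\Big(\bigcup_{i\in J}X_i\Big)$$

is the sum of all pattern sums on these parts with positive multiplicities. One of them is the desired box sum. Each of the $O(1)$ others has total order $j'>j$ and satisfies $\sum_i\lfloor m_i/2\rfloor\le j'-j$. By induction, it has cost $(j'-j)+(d-j')=d-j$. When $j=d$, there are no other terms.

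The pattern sum in the statement, of total order $j$, therefore has cost $(j-c)+(d-j)=d-c$.

*In the $\pm1$ variables, a box sum of order $j$ has cost $\lfloor(d-j)/2\rfloor$.* Put $X_0=A\setminus\bigcup_{i\ge1}X_i$. Give all variables in $X_i$ a common sign $z_i$, and average $z_1\cdots z_j\,g$ over $z\in\{\pm1\}^{j+1}$. This retains exactly the patterns with $m_0$ even and all other multiplicities odd. Such a pattern of total order $j'$ has $\sum_i\lfloor m_i/2\rfloor=(j'-j)/2$. The same induction applies, because

$$(j'-j)/2+\lfloor(d-j')/2\rfloor=\lfloor(d-j)/2\rfloor.$$

Every $\pm1$ pattern sum of order $j$ consequently has cost $\lfloor j/2\rfloor+\lfloor(d-j)/2\rfloor\le t$.

Finally, the pattern sums on $A_1,\dots,A_c$ are the coefficients of the $c$-variable polynomial obtained by equating the variables within each $A_a$. Since $c\le d$, changing between the two bases has bounded weight. The $0/1$ pattern sum therefore also has cost $t$. □

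### B.2 Returning to teams of size $k$

**Lemma 4 (Stable extension).** For $k$ sufficiently large in terms of $d$, there are a team $S_0$ and an integer $w\asymp k$ with the following property. Every table $f$ has a multilinear extension $\tilde f$ of degree at most $d$ such that, whenever $|S\triangle S_0|\le w$, the value $\tilde f(S)$ is a combination of $(\log k)^{O(1)}$ team values with weight $O(1)$. The combination does not depend on $f$.

*Proof.* Put $M=8d$. Take the largest $w=2^{L+1}-1$ with $(d+1)Mw\le k$. Choose disjoint *reservoirs* $Y_0,\dots,Y_d$, each consisting of $M$ cells of each size $1,2,\dots,2^L$. Let $S_0$ be a team containing exactly half of every reservoir.

*Filling one reservoir.* For a subset $T$ of a reservoir with $|T|\le d$, let $j_\ell$ count the cells of size $2^\ell$ that $T$ meets. Define

$$H_T(c)=\prod_{\ell=0}^L\frac{(c_\ell)_{j_\ell}}{(M)_{j_\ell}},\qquad\Psi_\tau(T)=H_T(\tau/w,\dots,\tau/w).$$

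Then $\Psi_\tau(T)$ is a polynomial in $\tau$ of degree at most $|T|$, and $\Psi_\tau(\emptyset)=1$.

We claim that for each integer $\tau$ with $|\tau-Mw/2|\le w$, the numbers $\Psi_\tau(T)$ are the moments of a signed measure of weight $O(1)$ on $O(\log^dk)$ subsets of size exactly $\tau$.

For integer $c\in[0,M]^{L+1}$, the numbers $H_T(c)$ are the moments obtained by choosing $c_\ell$ random cells of each size $2^\ell$. The chosen set has size $\sum_\ell2^\ell c_\ell$.

The hyperplane $\sum_\ell2^\ell c_\ell=\tau$ contains an integer point, and its direction space is spanned by $v_\ell=2\mathbf e_{\ell-1}-\mathbf e_\ell$ for $1\le\ell\le L$. We can therefore write

$$(\tau/w,\dots,\tau/w)=c^0+\sum_\ell\xi_\ell v_\ell,$$

where $c^0$ is an integer point of the hyperplane and $\xi\in[0,1)^L$. For $\beta\in\{0,\dots,d\}^L$, every coordinate of $c^0+\sum_\ell\beta_\ell v_\ell$ is within $3d+1$ of $M/2$. All these points are thus feasible, and all give sets of size $\tau$.

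It remains to interpolate from this grid to $\xi$. Let $\mu_\ell$ be the Lagrange weights on $\{0,\dots,d\}$ for evaluation at $\xi_\ell$, and let $u$ be the uniform distribution on that set. For some $\gamma_0=\gamma_0(d)>0$, the product

$$\bigotimes_\ell\big((1-\gamma)u+\gamma\mu_\ell\big)$$

is a probability measure whenever $0\le\gamma\le\gamma_0$. Integrating a polynomial of total degree at most $d$ against it gives a polynomial in $\gamma$ of degree at most $d$. At $\gamma=1$, the result is the value at $\xi$.

Extrapolation from $d+1$ fixed nodes in $[0,\gamma_0]$ now gives a measure of weight $O(1)$. It is supported on unions of cells, so it has only $O(\log^dk)$ distinct moment constraints. Applying Carathéodory's theorem to its positive and negative parts proves the claim.

*Constructing the extension.* Fix a multilinear representative of $f$. For nonempty $J\subseteq\{0,\dots,d\}$ and any set $S$, put $\tau_j=|S\cap Y_j|$ for $j\in J$, and then add $k-|S|$ to $\tau_{\min J}$. Define $f_J$ by replacing each monomial $x_T$ of $f$ with

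$$x_{T\setminus\bigcup_{j\in J}Y_j}(S)\prod_{j\in J}\Psi_{\tau_j}(T\cap Y_j).$$

Let $\tilde f$ be the multilinear reduction of $\sum_{J\ne\emptyset}(-1)^{|J|+1}f_J$. Its degree is at most $d$.

If $|S|=k$, the monomial $x_T$ contributes to $f(S)-\tilde f(S)$ a multiple of

$$\prod_{j=0}^d\big(x_{T\cap Y_j}(S)-\Psi_{|S\cap Y_j|}(T\cap Y_j)\big).$$

This product is zero, because $T$ misses some reservoir. So $\tilde f$ extends $f$.

If $|S\triangle S_0|\le w$, every $\tau_j$ lies in the range of the claim. The product of the corresponding measures expresses $f_J(S)$ through values of $f$ on sets of size

$$\Big|S\setminus\bigcup_{j\in J}Y_j\Big|+\sum_{j\in J}\tau_j=k.$$

It has weight $O(1)$ and support $(\log k)^{O(1)}$. □

### B.3 Proof of Theorem 3

For bounded $k$, Carathéodory's theorem gives a nonnegative certificate of weight one on $O(n^d)=O(B)$ teams. Assume now that $k$ is large.

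Apply Lemma 4 and write $g(Z)=\tilde f(S_0\triangle Z)=\sum_T\hat g(T)x_T(Z)$. Put $s=\lfloor w/d\rfloor$. Cut $S_0$ into $O(1)$ parts and its complement into $O(q)$ parts, all of size at most $s$. For a uniform team $S$,

$$\mathbb Ef=\sum_{|T|\le d}\hat g(T)\Pr[T\subseteq S\triangle S_0].$$

The probability depends only on the multiplicities of $T$ in the parts. If $T$ meets $c'$ parts outside $S_0$, it is at most $q^{-c'}$, and there are $O(q^{c'})$ such patterns. So $\mathbb Ef$ is a combination of pattern sums with weight $O(1)$.

Apply Lemma 3 to each pattern sum. Every set it uses has size at most $ds\le w$, so Lemma 4 converts each value of $g$ to team values. The total weight remains $O(1)$.

There are $O(q^c)$ patterns meeting $c$ parts. The number of teams is therefore

$$O\Big(k^\epsilon(\log k)^{O(1)}\sum_{c=0}^dq^ck^{\min\{t,\,d-c\}}\Big).$$

The summands increase up to $c=d-t$ and form a geometric sequence from there to $c=d$. The sum is thus $O(q^{d-t}k^t+q^d)=O(B)$. Taking $\epsilon=\eta/2$ completes the proof. □
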